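\documentclass{amsproc}
\usepackage{amssymb}
\usepackage{amsmath}
\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\def\tr{\operatorname{tr}}
\def\e{\varepsilon}

\begin{document}

\begin{center}
{\large{\bf Controllability of partial differential equations on trees\\ under linear constraints on the boundary controls}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\footnotesize{\bf Abstract} We consider the wave, Schr\"odinger and heat equations on a finite tree of non-homogeneous strings with $m\geqslant3$ boundary vertices, and require the Dirichlet control to take values in a fixed subspace of $\mathbb C^m$. For the wave equation we find all proper subspaces that give exact controllability. They are hyperplanes, and each of them works in any time greater than twice the optimal time of control from the whole boundary. The factor $2$ is sharp. For unit density, a real constraint $\sum b_\gamma f_\gamma=0$ is admissible if one $|b_\gamma|$ exceeds the sum of the others. The converse holds if the edge lengths are rationally independent and at most three edges meet at each vertex. For almost all lengths we prove that the gaps between the eigenvalues tend to infinity, and that the least number of complex scalar inputs is $m-1$ for exact controllability of the wave equation, $\lfloor m/2\rfloor$ for exact controllability of the Schr\"odinger equation, and one for null controllability of the heat equation.

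}

\vskip2mm \noindent{\footnotesize{\bf Classification Numbers}}:
\quad 93B05, 35R02, 35L05, 34B45, 42C15

\section{Introduction.}

A tree of homogeneous strings is exactly controllable from all but one of its boundary vertices, as was shown by Lagnese, Leugering and Schmidt \cite{LLS}. Avdonin and Ivanov \cite[Ch.~VII]{AI} treated stars of non-homogeneous strings by the method of moments. Avdonin and Mikhaylov \cite{AM} covered all trees of non-homogeneous strings and passed from the wave equation to the heat and Schr\"odinger equations. Avdonin and Zhao \cite{AZ} improved the control time. D\'ager and Zuazua \cite{DZ} showed that exact controllability of homogeneous strings is lost when two ends are fixed, and studied what remains of it in weaker norms. For internal controls, Ammari, Duca, Joly and Le~Balc'h \cite{ADJL} found a necessary and sufficient geometric condition for the wave equation with Dirichlet ends. They conjectured that it is also necessary for the Schr\"odinger equation for almost all lengths, and proved null controllability of the heat equation from one edge of a star with Diophantine lengths.

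These criteria say where the controls should be placed. In \cite{AM} the result for all but one vertex is also expressed through the Dirichlet spectral data: a family of $\mathbb C^m$-valued exponentials remains a Riesz basis in its span, on a sufficiently long interval, after any one coordinate is deleted. In this form there is no reason to keep to coordinates. Along which other directions can the family be projected? Equivalently, which linear relations may be imposed on the boundary controls? For example, can the controls have zero sum, and can a few inputs, each driving several ends, replace $m-1$ independent ones? To our knowledge these questions have not been studied.

In this paper we answer them for the wave equation on every tree, and for the Schr\"odinger equation for almost all lengths. For a continuous density, rationally independent optical lengths and vertices of multiplicity at most three, the limit directions of the spectral data turn out to be exactly the vectors whose weighted coordinates are the sides of a closed polygon. Neither the shape of the tree nor its lengths enter this condition. The estimate of the control time follows from a statement on arbitrary families of vector exponentials (Proposition~\ref{elim}). The results for the Schr\"odinger and heat equations rest on a lower bound for the eigenvalue gaps.

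The closest earlier work on the spectral side is that of Colin de Verdi\`ere \cite{CdV}. Using the torus of phases of Barra and Gaspard \cite{BG}, he described the semi-classical measures of generic graphs with unit density in terms of a Gauss map. For the star with three edges he obtained a quadratic inequality \cite[Sec.~6.1]{CdV}, which is the triangle inequality for the amplitudes. Theorem~\ref{polygon} extends this example. Generic simplicity of the spectrum is due to Friedlander \cite{F}. Multiple eigenvalues of trees are studied in \cite{Ch}, and the statistical distribution of the gaps in \cite{BG,AV}. We need a bound for every gap. Its proof borrows two ideas from the theory of random operators, namely averaging over two parameters \cite{Mi} and fractional moments \cite{AiM}. For the wave equation we use the wave packet test of \cite{RTTT}, and quasimodes as in \cite{DZ,ADJL}.

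We do not determine the optimal time for an individual constraint, nor the number of inputs which the Schr\"odinger and heat equations need for every exceptional choice of lengths.

\section{Statement of the problems and main results.}

Let $\Omega$ be a finite compact metric tree with $N$ edges and with boundary $\Gamma=\{\gamma_1,\ldots,\gamma_m\}$, $m\geqslant3$. The density $\rho$ is positive and of class $C^1$ on each closed edge. Its value at the end $v$ of the edge $e$ is denoted by $\rho_e(v)$. The optical length of $e$ is $\sigma_e=\int_e\sqrt\rho\,dx$, and $d(\Omega)$ is the optical diameter of the tree. We put $\sigma=(\sigma_e)$ and $\mathcal H=L_{2,\rho}(\Omega)$. All function spaces are complex.

\subsection{Dirichlet spectral problem.}

The symbol $\partial$ stands for the derivative along an edge toward a vertex. The matching conditions at an inner vertex are continuity and the vanishing of the sum of these derivatives. Let $A=-\rho^{-1}d^2/dx^2$ be the self-adjoint operator in $\mathcal H$ with these conditions and with the Dirichlet condition on $\Gamma$. It has eigenvalues $\lambda_n=\omega_n^2$, $0<\omega_1\leqslant\omega_2\leqslant\ldots$, and an orthonormal basis of real eigenfunctions $\phi_n$. The Dirichlet spectral data are the pairs $\{\lambda_n,\alpha_n\}$, where
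\[
\alpha_n=\bigl(\partial\phi_n(\gamma)/\omega_n\bigr)_{\gamma\in\Gamma}\in\mathbb R^m .
\]
The space $\mathcal H_{-1}$ consists of the series $\sum a_n\phi_n$ with $\{a_n/\omega_n\}\in l_2$. We denote by $\mathcal S\subset\mathbb C^m$ the set of the vectors $(\partial\phi(\gamma))_{\gamma\in\Gamma}$, where $\phi$ runs over all eigenfunctions of $A$.

\subsection{The high frequency limit of the spectral data.}

A {\it configuration} $X$ consists of numbers $p_v$, one for each vertex, and $q_{e,v}$, one for each end of each edge, such that
\[
p_v=0\quad(v\in\Gamma),\qquad \sum_{e\ni v}q_{e,v}=0\quad(v\notin\Gamma).
\]
At a boundary vertex we write $q_\gamma$ for $q_{e,\gamma}$, and we put $\tr X=(q_\gamma)_{\gamma\in\Gamma}$. The values of $\phi_n$ and $\partial\phi_n/\omega_n$ at the vertices form a configuration $X_n$ with $\tr X_n=\alpha_n$. For an edge $e$ oriented from $v$ to $v'$ we introduce the column vectors $X_e^-=(p_v,-q_{e,v})$, $X_e^+=(p_{v'},q_{e,v'})$ and the matrices
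\[
\Psi_e(t)=D_{e,v'}^{-1}\begin{pmatrix}\cos t&\sin t\\-\sin t&\cos t\end{pmatrix}D_{e,v},\qquad
D_{e,v}=\begin{pmatrix}\rho_e(v)^{1/4}&0\\0&\rho_e(v)^{-1/4}\end{pmatrix}.
\]
Let $\Theta$ be the closure of the line $\{k\sigma:k\in\mathbb R\}$ in the torus $(\mathbb R/2\pi\mathbb Z)^N$. It is the whole torus if the $\sigma_e$ are rationally independent.

\begin{definition}
A configuration is $\theta$-resonant if $X_e^+=\Psi_e(\theta_e)X_e^-$ for every edge $e$. The limit cone $\mathcal K\subset\mathbb C^m$ is the set of traces of $\theta$-resonant configurations with $\theta\in\Theta$.
\end{definition}

This does not depend on the orientation of the edges. On a tree there is a positive continuous function $G$, unique up to a factor, which equals $g_e\rho^{1/4}$ on each edge $e$ with some constant $g_e$. If $\rho$ is continuous, we take $G=\rho^{1/4}$. Nonnegative numbers are said to {\it form a polygon} if none of them exceeds the sum of the others. Put
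\[
\mathcal P=\bigl\{b\in\mathbb C^m:\ \text{the numbers } |b_\gamma|/G(\gamma),\ \gamma\in\Gamma,\ \text{form a polygon}\bigr\}.
\]
We call $\rho$ {\it balanced} if at every inner vertex $v$ the numbers $\sqrt{\rho_e(v)}$, $e\ni v$, form a polygon. Every continuous density is balanced.

\begin{theorem}\label{polygon}
{\rm(i)} The cone $\mathcal K$ contains the hyperplane $Z=\{b:\sum b_\gamma/G(\gamma)=0\}$. If $\rho$ is balanced, then $\mathcal K\subset\mathcal P$. If $\rho$ is constant on each edge, then $\mathcal S\subset\mathcal K$.

Suppose further that the optical lengths are rationally independent. Then:

{\rm(ii)} the equality $\mathcal K\cap\mathbb R^m=\mathcal P\cap\mathbb R^m$ holds if and only if $\rho$ is balanced and all vertices have multiplicity at most three;

{\rm(iii)} the limit points of $\pm\alpha_n/|\alpha_n|$ as $n\to\infty$ are exactly the real unit vectors of $\mathcal K$.
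\end{theorem}

\subsection{Initial boundary value problems. The wave equation.}

Fix a subspace $U\subset\mathbb C^m$ and let $\Pi$ be the orthogonal projection onto it. A control with values in $U$ is produced by $\dim U$ scalar inputs. Consider the system
\begin{equation}\label{wave}
\rho u_{tt}-u_{xx}=0,\qquad u|_{t=0}=u_t|_{t=0}=0,\qquad u|_\Gamma=f\in L_2([0,T];U),
\end{equation}
with the matching conditions at the inner vertices. It is {\it exactly controllable} in time $T$ if the states $(u(\cdot,T),u_t(\cdot,T))$ fill $\mathcal H\times\mathcal H_{-1}$. Let $T_0$ be the infimum of such times for $U=\mathbb C^m$. By \cite[Theorem~1]{AM}, $T_0\leqslant d(\Omega)$.

\begin{theorem}\label{main}
For $U\neq\mathbb C^m$ the following statements are equivalent:

{\rm(a)} the system \eqref{wave} is exactly controllable in some time;

{\rm(b)} it is exactly controllable in every time $T>2T_0$;

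{\rm(c)} $U=b^\perp$ for some vector $b\notin\mathcal K\cup\mathcal S$.

\noindent For the star with unit lengths and unit density, {\rm(b)} fails for every $U\neq\mathbb C^m$ if the factor $2$ is replaced by a smaller one.
\end{theorem}

Theorems \ref{polygon} and \ref{main} together give an explicit criterion.

\begin{corollary}\label{dominant}
Let $\rho\equiv1$, and let the controls be subject to the constraint $\sum_\gamma b_\gamma f(\gamma,t)=0$ with $b\in\mathbb R^m\setminus\{0\}$. If
\begin{equation}\label{dom}
|b_\gamma|>\sum_{\gamma'\neq\gamma}|b_{\gamma'}|\quad\text{for some }\gamma\in\Gamma,
\end{equation}
then \eqref{wave} is exactly controllable in every time $T>2T_0$, and in particular for $T>2d(\Omega)$. If the lengths are rationally independent, all vertices have multiplicity at most three and \eqref{dom} fails, then it is not exactly controllable in any time.
\end{corollary}

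A fixed end is the case where $b$ has only one nonzero coordinate. The corollary allows this end to follow the others, $f_1=\sum_{j>1}\beta_jf_j$, as long as $\sum|\beta_j|<1$. On the other hand, for $\rho\equiv1$ controls with zero sum never suffice: the vector $(1,\ldots,1)$ is proportional to the trace of a $\theta$-resonant configuration in the trees of the last assertion, and for general trees the question is decided by (c). We stress that the word ``never'' refers only to the trees of the last assertion of the corollary.

\subsection{The Schr\"odinger and heat equations.}

With the same matching conditions, and with $a\in\mathcal H_{-1}$ and $f\in L_2([0,\tau];U)$, we consider
\begin{align}
&\rho u_t+iu_{xx}=0,\qquad u|_{t=0}=a,\qquad u|_\Gamma=f,\label{schr}\\
&\rho u_t-u_{xx}=0,\qquad\ u|_{t=0}=a,\qquad u|_\Gamma=f.\label{heat}
\end{align}
In both cases $u\in C([0,\tau];\mathcal H_{-1})$, see \cite{AM}. A system is {\it null controllable} in time $\tau$ if for every $a$ some $f$ gives $u(\cdot,\tau)=0$. For \eqref{schr} this is the same as exact controllability.

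To speak of almost all lengths, we fix the combinatorial tree and positive profiles $\rho^0_e\in C^1[0,1]$, and give the edge $e$ of length $\ell_e$ the density $\rho_e^0(x/\ell_e)$. Almost all means with respect to Lebesgue measure on the vectors $\ell=(\ell_e)$. For almost all $\ell$ the optical lengths are rationally independent.

\begin{theorem}\label{gap}
For almost all $\ell$ and every $\delta>0$ there is $c>0$ such that $\lambda_{n+1}-\lambda_n\geqslant c\lambda_n^{1/4-\delta}$ for all $n$.
\end{theorem}

\begin{theorem}\label{schrmain}
For almost all $\ell$ the following statements are equivalent for every subspace $U$:

{\rm(a)} the system \eqref{schr} is exactly controllable in some time;

{\rm(b)} it is exactly controllable in every time $\tau>0$;

{\rm(c)} $U^\perp$ contains none of the $\alpha_n$ and no nonzero real vector of $\mathcal K$.

\noindent The least dimension of such a subspace is $\lfloor m/2\rfloor$. It is attained by the controls
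\begin{equation}\label{pairs}
f(\gamma_{2j},t)=if(\gamma_{2j-1},t),\quad j\leqslant m/2,\qquad f(\gamma_m,t)=0\ \text{ if $m$ is odd}.
\end{equation}
\end{theorem}

\begin{theorem}\label{heatmain}
For almost all $\ell$ and almost all $h\in\mathbb R^m$, the system \eqref{heat} with $U=\mathbb Ch$ is null controllable in every time $\tau>0$.
\end{theorem}

Some restriction on the lengths is needed in these three theorems. If $\rho\equiv1$ and the lengths are commensurable, there are eigenvalues of multiplicity $m-1$, and each of the three equations requires $m-1$ inputs.

\section{Auxiliary results.}

If $-w''=k^2\rho w$ on an oriented edge, then $Y=(p,q)=(w,w'/k)$ solves the system
\begin{equation}\label{ode}
Y'=kJY,\qquad J=\begin{pmatrix}0&1\\-\rho&0\end{pmatrix}.
\end{equation}
Let $\Phi_e(k)$ be its transfer matrix from the beginning of $e$ to the end. Both $\Phi_e$ and $\Psi_e$ are real and have determinant one. The constants in the next two propositions depend only on the combinatorial tree, on upper and lower bounds for the lengths and for $\rho$, and on $\sup|\rho'|$.

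\begin{proposition}\label{edge}
If $Y'=kJY+F$ on an edge and $k\geqslant0$, then
\begin{equation}\label{side}
\max|Y|\leqslant C\Bigl(\min|Y|+\int|F|\,dx\Bigr).
\end{equation}
Moreover, $\Phi_e(k)-\Psi_e(k\sigma_e)\to0$ as $k\to\infty$. This difference vanishes identically if $\rho$ is constant on $e$.
\end{proposition}

\begin{proof}
For $F=0$ we have $(\rho|p|^2+|q|^2)'=\rho'|p|^2$. Gronwall's lemma and variation of constants give \eqref{side}. For a real solution of \eqref{ode} with fixed initial data put $\sigma(x)=\int_0^x\sqrt\rho$ and $\eta=e^{-ik\sigma(x)}(\rho^{-1/4}q+i\rho^{1/4}p)$. Then
\[
\eta'=-h_k'\,\bar\eta,\qquad h_k(x)=\int_0^x\frac{\rho'}{4\rho}\,e^{-2ik\sigma(s)}\,ds .
\]
The functions $\eta$ and $\eta'$ are bounded uniformly in $k$, and $h_k\to0$ uniformly by the Riemann--Lebesgue lemma. Integration by parts gives $\eta(x)-\eta(0)\to0$, which is the required asymptotics. If $\rho'=0$, then $\eta$ is constant.
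\end{proof}

\begin{proposition}\label{packet}
There are $\e_0,\kappa,C>0$ with the following property. For $k\geqslant0$ and $0<\e\leqslant\e_0$ the set $S=\{n:|\omega_n-k|\leqslant\e\}$ has at most $m-1$ elements. If $X=\sum_{n\in S}c_nX_n$ and $\sum_{n\in S}|c_n|^2=1$, then
\begin{equation}\label{pack}
|X|\leqslant C,\qquad |X_e^+-\Phi_e(k)X_e^-|\leqslant C\e,\qquad|\tr X|\geqslant\kappa .
\end{equation}
The last inequality remains true when any one coordinate of $\tr X$ is deleted.
\end{proposition}

\begin{proof}
The function $Y_n=(\phi_n,\phi_n'/\omega_n)$ satisfies $\int_\Omega(\rho p^2+q^2)=2$, so $|Y_n|\leqslant C$ by \eqref{side}. Suppose first that at most $m$ of the $c_n$ are nonzero. Then $Y=\sum c_nY_n$ is bounded and $Y'=kJY+O(\e)$. This gives the first two inequalities.

Let $b'$ be $\tr X$ without the coordinate $\gamma$, and orient all edges toward $\gamma$. At the beginning of an edge, $Y$ is determined either by a coordinate of $b'$, or by the matching conditions and the values at the ends of the incoming edges. Applying \eqref{side} edge after edge, we obtain $\max_\Omega|Y|\leqslant C(|b'|+\e)$. Since $\int_\Omega\rho|p|^2=1$, it follows that $|b'|\geqslant\kappa$ if $\e_0$ is small. Any $m$ vectors in $\mathbb C^{m-1}$ are dependent, so $S$ has fewer than $m$ elements.
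\end{proof}

In particular, $\kappa\leqslant|\alpha_n|\leqslant C$ and $\omega_n\geqslant cn$. We shall also use the following consequence of both propositions.

\smallskip
\noindent(L) {\it If $X^j$ are as in Proposition \ref{packet}, with $\e_j\to0$, $k_j\to\infty$ and $k_j\sigma\to\theta$, then a subsequence of $X^j$ converges to a $\theta$-resonant configuration with nonzero trace.}
\smallskip

The next statement goes in the opposite direction.

\begin{proposition}\label{quasi}
Let $X\neq0$ be $\theta$-resonant, $\theta\in\Theta$. Then there are $k_j\to\infty$ with $k_j\sigma\to\theta$, and $\psi_j\in D(A)$, such that
\[
\partial\psi_j|_\Gamma=k_j\tr X,\qquad\|\psi_j\|_{\mathcal H}\geqslant c>0,\qquad\|(A-k_j^2)\psi_j\|_{\mathcal H}=o(k_j).
\]
\end{proposition}

\begin{proof}
The numbers $k_j$ exist because a linear flow on a torus is recurrent. Write $k=k_j$. On an edge $e$ let $w^-$ and $w^+$ solve $-w''=k^2\rho w$, with $(w,w'/k)$ equal to $X_e^-$ at the beginning and to $X_e^+$ at the end, respectively. By Proposition~\ref{edge}, their difference $z=w^+-w^-$ satisfies $|z|+|z'|/k=o(1)$ uniformly. Put $\psi=w^-+\chi z$, where $\chi$ is a fixed smooth function equal to $0$ near the beginning of $e$ and to $1$ near the end. Then $\psi\in D(A)$, it has the required trace, and $\rho(A-k^2)\psi=-2\chi'z'-\chi''z=o(k)$.

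For solutions of \eqref{ode} we have $(p\bar q)'=k(|q|^2-\rho|p|^2)$. Hence $\int_e\rho|w^-|^2=\frac12\int_e(\rho|p|^2+|q|^2)+O(1/k)$. By \eqref{side} this is bounded below on an edge where $X_e^-\neq0$.
\end{proof}

A family in a Hilbert space is called an $\mathcal L$-{\it basis} if it is a Riesz basis in its closed span. The last auxiliary result does not involve graphs. Its proof transfers to convolution operators the elimination of unknowns familiar from polynomial models of linear systems.

\begin{proposition}\label{elim}
Let $\mu_n\in\mathbb R$, $\beta_n\in\mathbb C^m$, and let $\{\beta_ne^{i\mu_nt}\}$ be an $\mathcal L$-basis in $L_2([0,T_1];\mathbb C^m)$. Let $\Pi$ be an orthogonal projection with a $j$-dimensional kernel, $1\leqslant j<m$. Then for $T'>T>(j+1)T_1$ there is a constant $C$ such that
\[
\|\Pi y\|_{L_2(0,T')}\leqslant C\|\Pi y\|_{L_2(0,T)}\quad\text{for all } y=\sum c_n\beta_ne^{i\mu_nt},\ \{c_n\}\in l_2 .
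\]
\end{proposition}

\begin{proof}
The sums $y$ form a translation invariant subspace $\mathcal Y$ of $L_{2,\rm loc}(\mathbb R;\mathbb C^m)$. Choose $\e>0$ with $(j+1)(T_1+2\e)\leqslant T$, and put $I=(0,T_1)$, $I'=(T_1+\e,T_1+2\e)$. The map $y|_I\mapsto y|_{I'}$ is bounded on a closed subspace of $L_2(I;\mathbb C^m)$. Extend it to a bounded operator $R$ on this whole space. We let $R$ act in $L_{2,\rm loc}$ by restricting its argument to $I$ and extending the result by zero outside $I'$. With $(\tau_sy)(t)=y(t-s)$, put
\[
M=\frac1\e\int_{\mathbb R}\tau_sR\tau_{-s}\,ds .
\]
Only a bounded set of $s$ contributes on each bounded interval. The operator $M$ commutes with translations and satisfies
\begin{equation}\label{lag}
\|My\|_{L_2(t_1,t_2)}\leqslant C\|y\|_{L_2(t_1-T_1-2\e,\;t_2-\e)},
\end{equation}
where $C$ depends on $t_2-t_1$. For $y\in\mathcal Y$ we have $\tau_sR\tau_{-s}y=\mathbf 1_{I'+s}\,y$, and therefore $My=y$.

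Use an orthonormal basis of $\mathbb C^m$ adapted to $\Pi$, and write $y=(g,h)$ with $h=\Pi y$. Then
\[
(1-M_{11})g=M_{12}h,\qquad(1-M_{22})h=M_{21}g .
\]
The scalar entries of $M$ commute with each other. Indeed, each of them multiplies every exponential by a number, and the exponentials span a dense subspace of $L_{2,\rm loc}$. We may therefore form the determinant $\Delta$ and the adjugate $B$ of the $j\times j$ matrix $1-M_{11}$. We obtain $\Delta g=BM_{12}h$, whence $\Delta(1-M_{22})h=M_{21}BM_{12}h$.

This identity has the form $h=Lh$, where the entries of $L$ are polynomials in the entries of $M$, of degree at most $j+1$ and without constant term. By \eqref{lag},
\[
\|h\|_{L_2(t,t+\e)}\leqslant C\|h\|_{L_2(t-T,t)}\quad\text{for every }t .
\]
Finitely many applications of this inequality finish the proof.
\end{proof}

Finally, for vectors in $\mathbb C^2$ we write $x\wedge y=x_1y_2-x_2y_1$. For two configurations $X,\widetilde X$ the Wronskians $W_{e,v}=p_v\tilde q_{e,v}-q_{e,v}\tilde p_v$ satisfy
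\begin{equation}\label{wr}
\sum_{e\ni v}W_{e,v}=0,\qquad W_{e,v}+W_{e,v'}=X_e^+\wedge\widetilde X_e^+-X_e^-\wedge\widetilde X_e^-,
\end{equation}
at every vertex $v$ and on every edge $e$ with ends $v,v'$, respectively.

\section{Proof of Theorem \ref{polygon}.}

We call a configuration {\it matched} if for every edge $e$ the number
\begin{equation}\label{amp}
r_e=\frac{\bigl(\rho_e(v)|p_v|^2+|q_{e,v}|^2\bigr)^{1/2}}{G(v)}
\end{equation}
is the same for both ends $v$ of $e$. This means that $|D_{e,v}X_e^-|=|D_{e,v'}X_e^+|$. So resonant configurations are matched, and a real matched configuration is $\theta$-resonant for some point $\theta$ of the torus. A real vector of $\mathcal K$ is the trace of a real resonant configuration, as one sees by taking real parts. Consequently, for rationally independent optical lengths,
\begin{equation}\label{real}
\mathcal K\cap\mathbb R^m=\{\tr X:\ X\text{ is real and matched}\}.
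\end{equation}
On the edge adjacent to $\gamma\in\Gamma$ we have $r_e=|q_\gamma|/G(\gamma)$.

\smallskip
(i) Let $b\in Z$. Put $p\equiv0$, and let $q_{e,v}/G(v)$ be the sum of $b_\gamma/G(\gamma)$ over the boundary vertices lying on the same side of $e$ as $v$. This is a $0$-resonant configuration with trace $b$. Hence $Z\subset\mathcal K$.

Let $\rho$ be balanced and let $X$ be matched. At an inner vertex $v$ put $z_e=\sqrt{\rho_e(v)}$. The number $G(v)r_e$ is the length of the plane vector $(z_e|p_v|,|q_{e,v}|)$. Each of its two coordinates is at most the sum of the corresponding coordinates for the other edges at $v$. Therefore
\begin{equation}\label{loc}
r_e\leqslant\sum_{e'\ni v,\ e'\neq e}r_{e'} .
\end{equation}
Starting from a boundary edge and applying \eqref{loc} repeatedly, we get $\tr X\in\mathcal P$. If $\rho$ is constant on each edge, the inclusion $\mathcal S\subset\mathcal K$ follows from $\Phi_e(k)=\Psi_e(k\sigma_e)$.

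\smallskip
(ii) Suppose that all multiplicities are at most three, and let $b\in\mathcal P\cap\mathbb R^m$. Drawing the polygon in the plane, we find complex numbers $\zeta_\gamma$ with $|\zeta_\gamma|=|b_\gamma|/G(\gamma)$ and $\sum\zeta_\gamma=0$. Let $r_e$ be the modulus of the sum of the $\zeta_\gamma$ on either side of $e$. Then at every inner vertex $v$ the numbers $R_e=G(v)r_e$ form a polygon. We need real $p_v$ and $q_{e,v}$ with
\[
z_e^2p_v^2+q_{e,v}^2=R_e^2,\qquad\sum_{e\ni v}q_{e,v}=0 .
\]
If there are two edges, take $p_v=0$. If there are three, put $Q_e(p)=(R_e^2-z_e^2p^2)^{1/2}$ for $0\leqslant p\leqslant p_*=\min R_e/z_e$. The continuous function $\sum Q_e-2\max Q_e$ is nonnegative at $p=0$. It is nonpositive at $p_*$, where one of the three $Q_e$ vanishes. At a zero of this function one $Q_e$ equals the sum of the other two, and we take $q_{e,v}=\pm Q_e$ with suitable signs. Together with $q_\gamma=b_\gamma$ this gives a real matched configuration. Thus $b\in\mathcal K$ by \eqref{real}. For balanced $\rho$ the reverse inclusion is contained in (i).

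Suppose next that $\rho$ is not balanced at $v$. Put $p_v=1$ and $q_{e,v}=0$ for all $e\ni v$, so that $r_e=z_e/G(v)$. Continue each $e\ni v$ by a path leading away from $v$ to the boundary. At every vertex $v'\neq v$ of this path put $p_{v'}=0$, and give the $q$'s of its edges modulus $G(v')r_e$, with opposite signs if there are two of them. Let all other entries be zero. This configuration is matched, and its trace is not in $\mathcal P$.

Finally, let $\rho$ be balanced and let $v$ have multiplicity at least four. Choose three boundary vertices in different components of $\Omega\setminus\{v\}$. Put $b_\gamma=G(\gamma)$ for them and $b_\gamma=0$ otherwise, so that $b\in\mathcal P$. Assume that $b$ is the trace of a real matched configuration. By \eqref{loc}, $r_e=0$ off the three paths joining the chosen vertices to $v$, and then $r_e=1$ on these paths. A fourth edge at $v$ forces $p_v=0$. The sum of the $q_{e,v}$ is then $G(v)(\pm1\pm1\pm1)\neq0$, a contradiction.

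\smallskip
(iii) By (L), all limit points belong to $\mathcal K$. Conversely, let $b\neq0$ be the trace of a real matched configuration $X$. The set of limit points is closed, so we may replace $b$ by arbitrarily close vectors.

For $\delta>0$ replace $p_v$ by $(p_v^2+\delta G(v)^{-2})^{1/2}$ at every inner vertex, and keep the $q_{e,v}$ there unchanged. The square of \eqref{amp} at an inner end of $e$ increases by $\delta\rho_e(v)G(v)^{-4}=\delta g_e^{-4}$, which depends only on $e$. Increasing each $|q_\gamma|$ accordingly, we obtain a matched configuration whose trace tends to $b$ as $\delta\to0$. We may thus assume that $p_v\neq0$ at all inner vertices. Choose $\theta$ for which $X$ is $\theta$-resonant.

We claim that every $\theta$-resonant $\widetilde X$ is a multiple of $X$. Since $\det\Psi_e=1$, \eqref{wr} gives $W_{e,v}=-W_{e,v'}$ on each edge. Moving inward from the boundary and using the first identity in \eqref{wr}, we find that all $W_{e,v}$ vanish. Hence $\widetilde X=(\tilde p_v/p_v)X$ at each inner vertex $v$. The resonance relations carry this factor along the edges, which proves the claim.

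By Proposition \ref{quasi} and the spectral theorem, $\operatorname{dist}(k_j^2,\{\lambda_n\})=o(k_j)$. So there are $n_j$ with $\omega_{n_j}-k_j\to0$. By (L) and the claim, a subsequence of $\alpha_{n_j}$ converges to a nonzero multiple of $b$. Theorem~\ref{polygon} is proved.

\begin{remark}
At vertices of higher multiplicity the condition on $b$ becomes combinatorial. Take a star with $\rho\equiv1$ and rationally independent lengths, and a real vector $b$ with $b_{\gamma_m}=0$. Then $p$ must vanish at the center. By \eqref{real}, $b\in\mathcal K$ if and only if $\sum\pm b_\gamma=0$ for some choice of signs.
\end{remark}

\section{Proof of Theorem \ref{main}.}

For $n\in\mathbb N$ put $\mu_{\pm n}=\pm\omega_n$, $\alpha_{-n}=\alpha_n$ and $\phi_{-n}=\phi_n$. A finite energy solution of $w_{tt}+Aw=0$ and its boundary derivative have the form
\[
w=\sum_{n\neq0}\frac{c_n}{|\mu_n|}e^{i\mu_nt}\phi_n,\qquad y(t)=\partial w|_\Gamma=\sum_{n\neq0}c_n\alpha_ne^{i\mu_nt}.
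\]
The energy $\|w_t\|_{\mathcal H}^2+\|w_x\|_{L_2}^2$ equals $2\|\mathbf c\|^2$, where $\mathbf c=\{c_n\}\in l_2$. By \cite[Proposition~4]{AM}, the family $\{\alpha_ne^{i\mu_nt}\}$ is an $\mathcal L$-basis in $L_2([0,d(\Omega)];\mathbb C^m)$. In particular,
\begin{equation}\label{bessel}
\|y\|_{L_2(I)}\leqslant C\|\mathbf c\|
\end{equation}
on every bounded interval $I$, with $C$ depending only on the length of $I$. A control with values in $U$ has the same moments with respect to $\alpha_ne^{i\mu_nt}$ and to $\Pi\alpha_ne^{i\mu_nt}$. By the method of moments \cite[Ch.~III]{AI}, exact controllability of \eqref{wave} in time $T$ is therefore equivalent to the inequality
\begin{equation}\label{obs}
\|\Pi y\|_{L_2(0,T)}\geqslant c\|\mathbf c\|,\qquad\mathbf c\in l_2 .
\end{equation}

\smallskip
(a)$\Rightarrow$(c). We show that \eqref{obs} fails for every $T$ if $U^\perp$ contains a nonzero vector $b\in\mathcal K\cup\mathcal S$. If $b\in\mathcal S$, we can take $y=be^{i\omega_nt}$ with a suitable $n$.

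If $b\in\mathcal K$, take $\psi_j$ from Proposition \ref{quasi} and put $u_j=k_j^{-1}e^{ik_jt}\psi_j$. The boundary derivative of $u_j$ is $be^{ik_jt}$, its energy is bounded below, and $F_j=(\partial_t^2+A)u_j$ tends to zero in $\mathcal H$ uniformly in $t$. Let $w_j$ be the free solution with the same initial data. By Duhamel's formula and \eqref{bessel}, the boundary derivative of $u_j-w_j$ has norm at most $C\int_0^T\|F_j\|_{\mathcal H}\,dt$ in $L_2(0,T)$. Since $\Pi b=0$, the solutions $w_j$ violate \eqref{obs}.

So (a) implies that $U^\perp$ meets $\mathcal K\cup\mathcal S$ only at zero. As $\mathcal K$ contains the hyperplane $Z$, the space $U^\perp$ is one-dimensional, and (c) follows.

\smallskip
(c)$\Rightarrow$(a). We first find $\e\in(0,\omega_1)$ and $c>0$ such that
\begin{equation}\label{wp}
\Bigl|\sum_{|\mu_n-k|\leqslant\e}c_n\Pi\alpha_n\Bigr|^2\geqslant c\sum_{|\mu_n-k|\leqslant\e}|c_n|^2
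\end{equation}
for all real $k$ and all coefficients. The frequencies in such a sum have one sign, so it is enough to consider positive ones. If there are no such $\e$ and $c$, there exist configurations $X^j$ as in Proposition~\ref{packet} with $\e_j\to0$ and $\Pi\tr X^j\to0$. Passing to a subsequence, we may assume that $X^j\to X$, and that either $k_j\to k\geqslant\omega_1$, or $k_j\to\infty$ and $k_j\sigma\to\theta\in\Theta$. The trace of $X$ is a nonzero multiple of $b$. In the first case $X_e^+=\Phi_e(k)X_e^-$ for all $e$, so $b\in\mathcal S$. In the second case $b\in\mathcal K$ by (L). Both contradict (c).

Now we argue as in the wave packet test of \cite{RTTT}. Take a Schwartz function $\varphi$ of unit $L_2$-norm whose Fourier transform is supported in $(-\e,\e)$. For finite sums $y$, Plancherel's theorem and \eqref{wp} give
\[
\int_{\mathbb R}|\varphi\,\Pi y|^2dt=\frac1{2\pi}\int_{\mathbb R}\Bigl|\sum c_n\hat\varphi(k-\mu_n)\Pi\alpha_n\Bigr|^2dk\geqslant c\|\mathbf c\|^2 .
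\]
By \eqref{bessel} and the decay of $\varphi$, the part of the first integral over $|t|>T/2$ is at most $c\|\mathbf c\|^2/2$ if $T$ is large. A shift in time yields \eqref{obs}.

\smallskip
(a)$\Rightarrow$(b). We already know that $\dim U^\perp=1$. Given $T>2T_0$, choose $T_1$ with $T_0<T_1<T/2$. The family $\{\alpha_ne^{i\mu_nt}\}$ is an $\mathcal L$-basis on $[0,T_1]$, and \eqref{obs} holds for some time $T'>T$. By Proposition~\ref{elim} with $j=1$ it holds for $T$. The implication (b)$\Rightarrow$(a) is obvious.

\smallskip
It remains to consider the star with unit lengths and $\rho\equiv1$, for which $T_0\leqslant2$. Put $\mathbf 1=(1,\ldots,1)$. The frequencies $(n-\frac12)\pi$ have traces proportional to $\mathbf 1$, and the traces for each frequency $n\pi$ span $\mathbf 1^\perp$. Take a nonzero $b\in U^\perp$ and write $b=b'+b''$ with $b'\in\mathbb C\mathbf 1$ and $b''\perp\mathbf 1$.

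For $2<T<4$ choose a nonzero $g\in L_2(0,2)$ with zero mean which vanishes on $(0,T-2)$. Extend it to functions $g_\pm$ with $g_\pm(t+2)=\pm g_\pm(t)$. Their Fourier series show that $y=b'g_-+b''g_+$ is the boundary derivative of a nonzero solution. We have $y=bg$ on $(0,2)$ and $y=0$ on $(2,T)$. Hence $\Pi y=0$ on $(0,T)$, and \eqref{obs} fails for all $T<4$. Since $4\geqslant2T_0$, Theorem~\ref{main} is proved.

In terms of exponentials we have obtained the following extension of \cite[Proposition~5]{AM}.

\begin{corollary}
Let $\Pi$ be the orthogonal projection onto $b^\perp$, $b\neq0$, and let $T>2T_0$. The family $\{\Pi\alpha_ne^{\pm i\omega_nt}\}_{n\in\mathbb N}$ is an $\mathcal L$-basis in $L_2([0,T];\mathbb C^m)$ if and only if $b\notin\mathcal K\cup\mathcal S$.
\end{corollary}

\section{Proof of Theorem \ref{gap}.}

It suffices to consider $\ell$ in a cube $[\ell_*,\ell^*]^N$ with $0<\ell_*<\ell^*$. Let $\mathbb P$ be the normalized Lebesgue measure on it, and $\mathbb E$ the expectation. The constants in \eqref{side} and in Proposition~\ref{packet} are uniform on the cube. By the Poincar\'e inequality, $\omega_1\geqslant k_0>0$ there. We shall prove that for every $\nu\in(0,1)$
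\begin{equation}\label{minami}
\mathbb P\bigl(|\omega_n-k|\leqslant\e\ \text{ for at least two indices } n\bigr)\leqslant C_\nu\,\e^{2+\nu},
\end{equation}
uniformly in $k\geqslant k_0$ and in sufficiently small $\e$. Two powers of $\e$ come from two boundary edges. The remaining factor appears because the path between them must be almost opaque.

We begin with one edge, oriented in either way. For real unit vectors $x,y$, for $\delta>0$ and $k\geqslant k_0$, we have
\begin{equation}\label{anti}
\bigl|\{\ell_e\in[\ell_*,\ell^*]:\ |\Phi_e(k)x\wedge y|\leqslant\delta\}\bigr|\leqslant C\delta .
\end{equation}
Indeed, after rescaling the edge to $0\leqslant\xi\leqslant1$, the system \eqref{ode} becomes $\partial_\xi p=sq$, $\partial_\xi q=-s\rho^0_ep$ with $s=k\ell_e$. For its solution with initial value $x$,
\[
\partial_\xi(q\,\partial_sp-p\,\partial_sq)=q^2+\rho_e^0p^2 .
\]
By \eqref{side}, the length of $\Phi_e(k)x$ and the $s$-derivative of the argument of $q+ip$ at $\xi=1$ both lie between two positive constants. The parameter $s$ runs over an interval of length at least $k_0(\ell^*-\ell_*)$, and \eqref{anti} follows.

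Suppose that the event in \eqref{minami} occurs for indices $n$ and $n'$. By Proposition~\ref{packet}, the singular values of the matrix with columns $\alpha_n,\alpha_{n'}$ lie in $[\kappa,C]$. So one of its $2\times2$ minors is bounded away from zero, say the one in the rows $\gamma,\gamma'$. Orient the path between these vertices from $\gamma$ to $\gamma'$, and all other edges toward this path. Taking combinations of $X_n$ and $X_{n'}$ with bounded coefficients, we obtain real configurations $X$ and $X'$ with
\begin{equation}\label{ports}
(q_\gamma,q_{\gamma'})=(1,0),\qquad(q'_\gamma,q'_{\gamma'})=(0,1),
\end{equation}
both of which satisfy, with a fixed constant $C_1$,
\begin{equation}\label{appr}
|X|\leqslant C_1,\qquad|X_e^+-\Phi_e(k)X_e^-|\leqslant C_1\e\quad\text{for all }e .
\end{equation}
Let $\mathcal E$ be the closed set of those $\ell$ for which such $X$ and $X'$ exist. There are finitely many pairs $\gamma,\gamma'$, so it is enough to estimate $\mathbb P(\mathcal E)$. Denote by $e_\gamma$ and $e_{\gamma'}$ the edges adjacent to $\gamma$ and $\gamma'$. They are distinct since $m\geqslant3$.

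\smallskip
{\it The two boundary edges.} Fix the lengths of all other edges. We show that the corresponding two-dimensional section of $\mathcal E$ has measure $O(\e^2)$. Fix a point of the section, and let $\widetilde X$ be the first of its two configurations. Let $X$ be the first configuration at any other point of the section.

On every edge other than $e_\gamma$ and $e_{\gamma'}$, both configurations satisfy \eqref{appr} with the same matrix of determinant one. Hence $X_e^+\wedge\widetilde X_e^+-X_e^-\wedge\widetilde X_e^-=O(\e)$. This holds on $e_{\gamma'}$ too, because both configurations vanish at $\gamma'$ and so are $O(\e)$ at the other end. By \eqref{wr}, the sum of these differences over all edges is zero. The Wronskian at $\gamma$ vanishes, and we conclude that $X_{e_\gamma}^+\wedge\widetilde X_{e_\gamma}^+=O(\e)$.

Here $X^+_{e_\gamma}=\Phi_{e_\gamma}(k)(0,-1)+O(\e)$, while $\widetilde X^+_{e_\gamma}$ is a fixed vector whose length is bounded below. By \eqref{anti}, the length of $e_\gamma$ lies in a fixed set of measure $O(\e)$. The same argument with $X'$, and with the path reversed, applies to the length of $e_{\gamma'}$.

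\smallskip
{\it The side branches.} For each edge $e$ off the path we define a real unit vector $(s_e,t_e)$ by induction from the boundary. If $e$ begins at a boundary vertex, we normalize the vector $\Phi_e(k)(0,1)$. Otherwise we normalize
\[
\Phi_e(k)\Bigl(1,\ \sum_f t_f/s_f\Bigr),
\]
where $f$ runs over the edges ending at the beginning of $e$. The number $s_e$ depends only on the lengths of $e$ and of the edges that precede it. When the preceding lengths are fixed, \eqref{anti} shows that $s_e\neq0$ almost surely, and that the mean of $|s_e|^{-\nu}$ over $\ell_e$ is at most $C_\nu$.

Let $H$ be the product of $|s_e|^{-1}$ over all edges off the path. Integrating over one length at a time, each edge before the edges that precede it, we get
\begin{equation}\label{moment}
\mathbb E\,H^\nu\leqslant C_\nu .
\end{equation}

Let $H_e\geqslant1$ be the part of this product which corresponds to $e$ and to the edges preceding it. We claim that, for any configuration satisfying \eqref{appr}, at the end $v$ of an edge $e$ off the path we have
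\begin{equation}\label{branch}
|q_{e,v}-p_vt_e/s_e|\leqslant C\e H_e .
\end{equation}
If $e$ begins at the boundary, then $X_e^+$ differs from a multiple of $(s_e,t_e)$ by $O(\e)$, and \eqref{branch} follows. Otherwise, let $v'$ be the beginning of $e$. The vertex conditions and the inductive hypothesis give
\[
X_e^-=\Bigl(p_{v'},\ \sum_fq_{f,v'}\Bigr)=p_{v'}\Bigl(1,\ \sum_ft_f/s_f\Bigr)+O\Bigl(\e\prod_fH_f\Bigr).
\]
So $X_e^+$ differs from a multiple of $(s_e,t_e)$ by $O(\e\prod_fH_f)$, which gives \eqref{branch} again.

In particular, $|q_{e,v}|\leqslant CH_e(|p_v|+\e)$. We apply this to $X'$, which vanishes at $\gamma$, and follow the path. If $e_1,e_2$ are consecutive edges of the path with common vertex $v$, then
\[
|(X')_{e_2}^+|+\e\leqslant C\bigl(|(X')_{e_1}^+|+\e\bigr)\prod_fH_f ,
\]
where $f$ runs over the side edges ending at $v$. Multiplying these inequalities and using \eqref{ports}, we find that $1\leqslant C\e H$ almost everywhere on $\mathcal E$.

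The quantity $H$ does not depend on the lengths of $e_\gamma$ and $e_{\gamma'}$. Fubini's theorem, \eqref{moment} and Chebyshev's inequality now give
\[
\mathbb P(\mathcal E)\leqslant C\e^2\,\mathbb P\bigl(H\geqslant1/(C\e)\bigr)\leqslant C_\nu\e^{2+\nu}.
\]
This proves \eqref{minami}.

\smallskip
{\it Conclusion.} Let $\beta>1/2$, and choose $\nu<1$ with $\beta(1+\nu)>1$. For a small $c>0$ and $j\in\mathbb N$ put $\e_j=cj^{-\beta}$ and $I_j=[k_0+j-1,k_0+j]$. If $\omega_n\in I_j$ and $\omega_{n+1}-\omega_n\leqslant\e_j$, then both frequencies lie within $2\e_j$ of a point of a fixed $\e_j$-net of $I_j$. By \eqref{minami}, the probability that this happens for some $n$ and $j$ is at most
\[
C\sum_j\e_j^{1+\nu}\leqslant Cc^{1+\nu},
\]
which tends to zero with $c$. Hence for almost every $\ell$ there is $c'>0$ such that $\omega_{n+1}-\omega_n\geqslant c'\omega_n^{-\beta}$ for all $n$. Then $\lambda_{n+1}-\lambda_n\geqslant2c'\lambda_n^{(1-\beta)/2}$. Taking a sequence $\beta\downarrow1/2$, we obtain Theorem~\ref{gap}.

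\section{Proofs of Theorems \ref{schrmain} and \ref{heatmain}.}

Fix $\ell$ such that the optical lengths are rationally independent and the conclusion of Theorem~\ref{gap} holds. Then the eigenvalues are simple and $\lambda_{n+1}-\lambda_n\to\infty$. We use two classical facts.

First, for such a sequence $\{e^{i\lambda_nt}\}$ is an $\mathcal L$-basis in $L_2(0,\tau)$ for every $\tau>0$, see \cite{H}. Second, if the positive numbers $\lambda_n$ are uniformly separated and $\sum1/\lambda_n<\infty$, then for all $\tau,\delta>0$ the family $\{e^{-\lambda_nt}\}$ has a biorthogonal family $\{g_n\}$ in $L_2(0,\tau)$ with $\|g_n\|\leqslant Ce^{\delta\lambda_n}$, see \cite{FR}. In our case the series converges because $\omega_n\geqslant cn$.

\smallskip
Expanding the solution of \eqref{schr} in the eigenfunctions, we see that exact controllability in time $\tau$ is equivalent to the solvability, for every $\{d_n\}\in l_2$, of the moment problem
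\[
\int_0^\tau\bigl(f(t),\Pi\alpha_n\bigr)_{\mathbb C^m}\,e^{-i\lambda_nt}\,dt=d_n,\qquad n\in\mathbb N .
\]
The first fact, applied to each coordinate, gives
\[
\int_0^\tau\Bigl|\sum c_n\Pi\alpha_ne^{i\lambda_nt}\Bigr|^2dt\asymp\sum|c_n|^2|\Pi\alpha_n|^2 .
\]
Hence, for any $\tau>0$, the moment problem is always solvable if and only if $\inf|\Pi\alpha_n|>0$. Since $\kappa\leqslant|\alpha_n|\leqslant C$, part (iii) of Theorem~\ref{polygon} shows that this is condition (c). So (a), (b) and (c) are equivalent.

The real vectors of $U^\perp$ are defined by $2\dim U$ real linear equations. Under (c) they form a space which meets the real hyperplane $Z\cap\mathbb R^m\subset\mathcal K$ only at zero. Therefore $m-2\dim U\leqslant1$, that is, $\dim U\geqslant\lfloor m/2\rfloor$. The subspace \eqref{pairs} has dimension $\lfloor m/2\rfloor$. As $\alpha_n$ is real, for this subspace
\[
|\Pi\alpha_n|^2=\frac12\sum_{j\leqslant2\lfloor m/2\rfloor}\alpha_n(\gamma_j)^2\geqslant\frac{\kappa^2}2
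\]
by the last assertion of Proposition~\ref{packet}. Theorem~\ref{schrmain} is proved.

\smallskip
We turn to the heat equation. Since $|\alpha_n|\geqslant\kappa$, the vectors $h$ of a fixed ball in $\mathbb R^m$ with $|h\cdot\alpha_n|\leqslant cn^{-2}$ form a set of measure at most $Ccn^{-2}$. Summing over $n$ and letting $c\to0$, we see that for almost every $h$ there is $c>0$ with $|h\cdot\alpha_n|\geqslant cn^{-2}$ for all $n$.

For $a=\sum a_n\phi_n\in\mathcal H_{-1}$ and $f=hg(t)$, the $n$-th Fourier coefficient of the solution of \eqref{heat} at time $\tau$ equals
\[
a_ne^{-\lambda_n\tau}-\omega_n(h\cdot\alpha_n)\int_0^\tau e^{-\lambda_nt}g(\tau-t)\,dt .
\]
Take real biorthogonal functions $g_n$ from the second fact with $\delta=\tau/2$, and put
\[
g(\tau-t)=\sum_{n=1}^\infty\frac{a_ne^{-\lambda_n\tau}}{\omega_n(h\cdot\alpha_n)}\,g_n(t).
\]
The norm of the $n$-th term is $O(n^2e^{-\lambda_n\tau/2})$, so the series converges in $L_2(0,\tau)$. With this control all the coefficients vanish. Theorem~\ref{heatmain} is proved.

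\end{document}
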